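\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\C}{\mathbb{C}}
\newcommand{\h}{\mathrm{H}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Tr}{\mathbf{Tr}}
\newcommand{\re}{\mathbf{Re}\,}
\newcommand{\HT}{\mathcal{H}_2}
\newcommand{\RR}{\boldsymbol{\rho}_{\mathbf{ss}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\uin}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{definition}{\bfseries Definition}
\newtheorem{remark}{\bfseries Remark}
\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{corollary}{\bfseries Corollary}

\title{The Worst Linear Network with Given Eigenvalues and Numerical Abscissa, in Every Unitarily Invariant Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how strongly a stable linear network can amplify white noise of identity covariance, given the eigenvalues of its state matrix $A$ and an upper bound $\mu$, of either sign, on the symmetric part of $A$. These data define a triangular matrix $M$. We prove that a single unital, trace-preserving, completely positive map sends $f(M)$ to $f(A)$ for all analytic $f$. Hence $M$ maximizes every unitarily invariant norm of $f(A)$, which extends the Pt\'ak--Young theorem from the operator norm. The exact worst-case $\HT$-norm follows for every output matrix. When the output is the full state, it equals the $\HT$-norm of $(\chi(s+2\mu)-\chi(s))/(2\mu\chi(s))$, where $\chi$ is the characteristic polynomial. As an application, we bound the variance of cyclic networks with nonidentical subsystems under the secant condition. We also find the range of $\mu$ in which the eigenvalues of the homogeneous cyclic network force its quadratic scaling law.
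\end{abstract}

\section{Introduction}

The steady-state variance of a network driven by white noise is a standard measure of its performance. If the state matrix is normal, the total variance is a sum over eigenvalues, and many scaling laws for large networks rest on this fact \cite{Bamieh,SM14}. Networks with directed couplings are seldom normal. A basic example is the cyclic negative feedback network used to model biochemical pathways, whose stability is guaranteed by the secant criterion \cite{Tyson,Arcak}.

Siami and Motee \cite{SM} showed that the sum over eigenvalues is a lower bound for every stable matrix $A$. They deduced that the variance of a cyclic network with equal decay rates grows at least quadratically in its size near the secant boundary. Their upper bound, taken from Komaroff \cite{Komaroff}, does not involve the eigenvalues of $A$. It uses those of the symmetric part $A_s$, which must be negative definite. This hypothesis is common among bounds for Lyapunov equations \cite{Kwon}, and it can be relaxed by introducing an auxiliary similarity transformation \cite{Fang}. These results do not say how far above the eigenvalue bound the variance can lie.

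Some information besides the eigenvalues is needed, since the variance is unbounded on a similarity class. We use one number, an upper bound $\mu$ on the numerical abscissa $\lambda_{\max}(A_s)$. One may take $\mu=0$ for any passive network written in energy coordinates, and Gershgorin's theorem always supplies a value from local data.

For the operator norm, the corresponding extremal problem was solved by Pt\'ak \cite{Ptak}, Sz.-Nagy \cite{Nagy}, and Pt\'ak and Young \cite{PY}. Among contractions $T$ with prescribed eigenvalues in the open unit disc, one with $\operatorname{rank}(I-T^{\h}T)=1$ maximizes $\|f(T)\|$ for every analytic $f$. Related sharp resolvent estimates are given in \cite{DS,Szehr}. This is the closest earlier work. It can be proved by embedding $T$ in a direct sum of copies of the extremal matrix. That embedding controls the largest singular value, but sums of singular values are multiplied by the number of copies. It therefore does not give sharp $\HT$ bounds.

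In this paper, we show that the same matrix is extremal for all unitarily invariant norms, which to our knowledge is new. The key step is to make the comparison preserve the trace (Theorem \ref{thm:compare}). We then obtain the best possible upper bound on the variance for every stable spectrum, every admissible $\mu$ and every output matrix (Theorem \ref{thm:h2}). For real data and $\mu=0$, the worst network is, up to an orthogonal change of coordinates, a lossless chain damped at one end. The comparison extends to networks of identical subsystems of any order. Finally, we prove an upper bound for cyclic networks with arbitrary rates that satisfy the secant condition. For equal decay rates near the secant boundary and $\mu\ge0$, we show that the quadratic law of \cite{SM} holds for all networks with the same eigenvalues precisely when $\mu=\mathcal O(1/n)$ (Theorem \ref{thm:cyclic}).

Matrices are complex unless stated otherwise. We write $A^{\h}$ for the conjugate transpose, $A_s=(A+A^{\h})/2$, and $\preceq$ for the semidefinite order. The eigenvalues of a Hermitian matrix $Q$ are $\lambda_1(Q)\le\dots\le\lambda_n(Q)$. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\uin{\cdot}$ is any unitarily invariant norm. For a stable, strictly proper scalar function $g$, we put $\|g\|_{\HT}^2=\frac1{2\pi}\int_{\mathbb R}|g(\ii\omega)|^2d\omega$.

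\section{Problem Formulation}

Consider the network
\begin{equation}
\dot x=Ax+\xi,\qquad y=Cx, \label{eq:sys}
\end{equation}
where $A$ is an $n\times n$ Hurwitz matrix and $\xi$ is white noise of identity covariance. With $Q=C^{\h}C$, the steady-state output variance, or squared $\HT$-norm, is
\begin{equation}
\RR(A;Q)=\Tr\big(Q\,\Sigma(A)\big),\qquad \Sigma(A)=\int_0^\infty e^{At}e^{A^{\h}t}\,dt. \label{eq:rho}
\end{equation}

\begin{definition}
Let $\chi(s)=\prod_{k=1}^n(s-\lambda_k)$ and $\mu\ge\max_k\re\lambda_k$. We set
\[
\cA(\chi,\mu)=\big\{A\in\C^{n\times n}:\ \det(sI-A)=\chi(s),\ \ A_s\preceq\mu I\big\}.
\]
Let $b\in\mathbb R^n$ have entries $b_k=\sqrt{2(\mu-\re\lambda_k)}$. The \emph{model matrix} of this class is
\begin{equation}
M=\begin{bmatrix}
\lambda_1&0&\cdots&0\\
-b_2b_1&\lambda_2&\cdots&0\\
\vdots&&\ddots&\vdots\\
-b_nb_1&-b_nb_2&\cdots&\lambda_n
\end{bmatrix}. \label{eq:model}
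\end{equation}
\end{definition}

This is the triangular model of Liv\v{s}ic \cite{Livsic}. It belongs to $\cA(\chi,\mu)$ because
\begin{equation}
M+M^{\h}=2\mu I-bb^{\h}. \label{eq:rankone}
\end{equation}
Every square matrix $A$ lies in such a class, with $\mu=\lambda_{\max}(A_s)$.

We want to find the maximum of $\RR(A;Q)$ over $\cA(\chi,\mu)$. We then want to know how this maximum grows with $n$ when $\chi$ comes from a cyclic network.

\section{The Main Result}

We first recall some standard identities for lossless systems \cite{Livsic}, with their short proofs.

\begin{lemma}\label{lem:lossless}
Let $F$ be an $n\times n$ Hurwitz matrix with $F+F^{\h}=-BB^{\h}$, where $B\in\C^{n\times r}$. Put
\[
X(s)=(sI-F)^{-1}B,\qquad \Theta(s)=I_r-B^{\h}X(s).
\]
Then, for $\re s\ge0$, $\re w\ge0$ and $t\ge0$,
\begin{align}
I_r-\Theta(w)^{\h}\Theta(s)&=(s+\bar w)\,X(w)^{\h}X(s), \label{eq:kernel}\\
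\det\Theta(s)&=\frac{\det(sI+F^{\h})}{\det(sI-F)}, \label{eq:det}\\
\frac1{2\pi}\int_{\mathbb R}e^{\ii\omega t}X(\ii\omega)X(\ii\omega)^{\h}\,d\omega&=e^{Ft}. \label{eq:parseval}
\end{align}
In particular, $\Theta(\ii\omega)$ is unitary, and $\det\Theta$ depends only on the eigenvalues of $F$.
\end{lemma}

\begin{IEEEproof}
The left side of \eqref{eq:kernel} is $X(w)^{\h}B+B^{\h}X(s)-X(w)^{\h}BB^{\h}X(s)$. Substitute $B=(sI-F)X(s)$ in the first term and $B^{\h}=X(w)^{\h}(\bar wI-F^{\h})$ in the second. Since $F+F^{\h}+BB^{\h}=0$, this gives \eqref{eq:kernel}. Next,
\[
\det\Theta(s)=\det\big(I-(sI-F)^{-1}BB^{\h}\big)=\frac{\det(sI-F-BB^{\h})}{\det(sI-F)},
\]
which is \eqref{eq:det}. By Parseval's identity, the left side of \eqref{eq:parseval} equals $e^{Ft}\int_0^\infty e^{Fu}BB^{\h}e^{F^{\h}u}du$. The integrand is $-\frac{d}{du}(e^{Fu}e^{F^{\h}u})$, so the integral is $I$.
\end{IEEEproof}

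The following comparison theorem does not require stability.

\begin{theorem}\label{thm:compare}
For every $A\in\cA(\chi,\mu)$ there are finitely many matrices $K_1,\dots,K_N\in\C^{n\times n}$ with
\begin{equation}
\sum_{p=1}^N K_p^{\h}K_p=\sum_{p=1}^N K_pK_p^{\h}=I \label{eq:bistochastic}
\end{equation}
such that, for every function $f$ analytic near the roots of $\chi$,
\begin{equation}
f(A)=\sum_{p=1}^N K_p\,f(M)\,K_p^{\h}. \label{eq:channel}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Suppose first that $\re\lambda_k<\mu$ for all $k$. Write $2\mu I-A-A^{\h}=BB^{\h}$ with $B\in\C^{n\times r}$. Let $X,\Theta$ be the functions of Lemma \ref{lem:lossless} for the pair $(A-\mu I,B)$. By \eqref{eq:rankone}, the lemma also applies to $(M-\mu I,b)$. It gives a vector function $x(s)\in\C^n$ and a scalar function $\theta(s)$. Since $A$ and $M$ have the same eigenvalues, \eqref{eq:det} shows that
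\begin{equation}
\det\Theta(s)=\theta(s). \label{eq:samedet}
\end{equation}
We will realize this determinant by applying $\Theta$ to the factors of an antisymmetric tensor, one factor at a time.

\emph{Step 1: construction.} Let $e_1,\dots,e_r$ be the standard basis of $\C^r$, and let
\[
\Omega=\frac1{\sqrt{r!}}\sum_{\sigma}\operatorname{sgn}(\sigma)\,e_{\sigma(1)}\otimes\dots\otimes e_{\sigma(r)},
\]
where $\sigma$ runs over all permutations. Then $\|\Omega\|=1$, and $Z^{\otimes r}\Omega=(\det Z)\,\Omega$ for every $r\times r$ matrix $Z$. For $j=1,\dots,r$ define
\[
Y_j(s)=\Big(\Theta(s)^{\otimes(j-1)}\otimes X(s)\otimes I_r^{\otimes(r-j)}\Big)\Omega .
\]
The $j$th tensor factor of $Y_j(s)$ is $\C^n$ and the others are $\C^r$. Expanding those other factors in the standard basis splits $Y_j(s)$ into $r^{r-1}$ vectors in $\C^n$, which we call its components. Let $y_1(s),\dots,y_N(s)$, with $N=r^r$, list the components of $Y_1(s),\dots,Y_r(s)$.

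\emph{Step 2: inner products.} Let $\re s>0$, $\re w>0$ and $Z=\Theta(w)^{\h}\Theta(s)$. By \eqref{eq:kernel},
\[
(s+\bar w)\,Y_j(w)^{\h}Y_j(s)=\Omega^{\h}\Big(Z^{\otimes(j-1)}\otimes(I_r-Z)\otimes I_r^{\otimes(r-j)}\Big)\Omega .
\]
The sum over $j$ telescopes to $\Omega^{\h}(I-Z^{\otimes r})\Omega=1-\det Z$. By \eqref{eq:samedet}, and by \eqref{eq:kernel} for the model,
\[
1-\det Z=1-\overline{\theta(w)}\,\theta(s)=(s+\bar w)\,x(w)^{\h}x(s).
\]
Therefore
\begin{equation}
\sum_{p=1}^N y_p(w)^{\h}y_p(s)=x(w)^{\h}x(s). \label{eq:gram}
\end{equation}
The vectors $x(s)$, $\re s>0$, span $\C^n$. Indeed, their span contains every $x(\ii\omega)$ by continuity, and these vectors span $\C^n$ by \eqref{eq:parseval} at $t=0$. By \eqref{eq:gram}, the assignment $x(s)\mapsto(y_1(s),\dots,y_N(s))$ preserves inner products. It thus extends to a linear isometry from $\C^n$ into $(\C^n)^N$. Its blocks $K_p$ satisfy
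\begin{equation}
y_p(s)=K_p\,x(s),\qquad \sum_pK_p^{\h}K_p=I. \label{eq:iso}
\end{equation}
By continuity, the first relation also holds for $s=\ii\omega$.

\emph{Step 3: outer products.} Let $s=\ii\omega$. The sum of $y_py_p^{\h}$ over the components of $Y_j$ is the partial trace of $Y_jY_j^{\h}$ over all factors except the $j$th. The unitary matrices $\Theta(\ii\omega)$ act on factors that are traced out, so they can be dropped. The sum therefore equals $XD_jX^{\h}$, where $D_j$ is the corresponding partial trace of $\Omega\Omega^{\h}$.

Any $r-1$ values of a permutation determine the remaining one, so $D_j$ is diagonal. Each diagonal entry is $(r-1)!/r!$, so $D_j=I_r/r$. Summing over $j$ and using \eqref{eq:iso}, we get
\[
\sum_pK_p\,x(\ii\omega)x(\ii\omega)^{\h}K_p^{\h}=X(\ii\omega)X(\ii\omega)^{\h}.
\]
Multiply by $e^{\mu t}e^{\ii\omega t}/(2\pi)$ and integrate over $\omega$. By \eqref{eq:parseval},
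\[
\sum_pK_p\,e^{Mt}K_p^{\h}=e^{At},\qquad t\ge0 .
\]
At $t=0$ this completes \eqref{eq:bistochastic}. Differentiating at $t=0$ gives \eqref{eq:channel} for all polynomials.

\emph{Step 4: the general case.} If $\re\lambda_k=\mu$ for some $k$, apply the above to $\mu+\varepsilon$ with $r=n$, so that $N=n^n$ is fixed. The model matrix is continuous in $\mu$, and the tuples satisfying \eqref{eq:bistochastic} form a compact set. A subsequential limit as $\varepsilon\downarrow0$ satisfies \eqref{eq:channel} for all polynomials. Finally, let $q$ be the Hermite interpolant of an analytic $f$ at the roots of $\chi$, counted with multiplicity. Then $f(A)=q(A)$ and $f(M)=q(M)$, which proves \eqref{eq:channel}.
\end{IEEEproof}

\begin{remark}\label{rem:rankone}
Suppose that $\re\lambda_k<\mu$ for all $k$ and that $\mu I-A_s$ has rank one. Then the proof applies with $r=N=1$, so $A$ is unitarily similar to $M$. This is the classical uniqueness of the model.
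\end{remark}

\begin{remark}
The passage from \eqref{eq:gram} to \eqref{eq:iso} is the ``lurking isometry'' argument of interpolation theory \cite{AM}. A representation \eqref{eq:channel} with only $\sum_pK_pK_p^{\h}=I$ follows from classical model theory. The new point is that both normalizations in \eqref{eq:bistochastic} can be met at once.
\end{remark}

From now on we write $\Lambda(W)=\sum_pK_pWK_p^{\h}$. Let $V$ be the block column with blocks $K_p^{\h}$. Then $V^{\h}V=I$ and $\Lambda(W)=V^{\h}(I_N\otimes W)V$. This yields the Kadison--Schwarz inequality
\begin{equation}
\Lambda(WW^{\h})-\Lambda(W)\Lambda(W)^{\h}=V^{\h}(I_N\otimes W)(I-VV^{\h})(I_N\otimes W^{\h})V\succeq0 . \label{eq:KS}
\end{equation}
Also, $\Tr\,\Lambda(W)=\Tr\,W$, because $\sum_pK_p^{\h}K_p=I$.

\begin{corollary}\label{cor:norms}
Let $\uin{\cdot}$ be any unitarily invariant norm.
\begin{enumerate}
\item[(i)] If $A\in\cA(\chi,\mu)$ and $f$ is analytic near the roots of $\chi$, then
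\[
\uin{f(A)}\le\uin{f(M)}.
\]
\item[(ii)] Let $T$ and $T_0$ be $n\times n$ contractions with the same characteristic polynomial, whose roots lie in the open unit disc. If $\operatorname{rank}(I-T_0^{\h}T_0)=1$, then $\uin{f(T)}\le\uin{f(T_0)}$ for every $f$ analytic near those roots.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Since $V$ is an isometry, $\Lambda$ does not increase the operator norm. By \eqref{eq:bistochastic}, the same holds for its adjoint $W\mapsto\sum_pK_p^{\h}WK_p$. By duality, $\Lambda$ does not increase the trace norm $\|\cdot\|_1$. The sum of the $k$ largest singular values of $W$ equals
\[
\min\big\{\|W_1\|_1+k\|W_2\|:\ W=W_1+W_2\big\},
\]
so $\Lambda$ increases none of these sums. By Fan's dominance theorem, inequalities for all these sums imply the inequality for every unitarily invariant norm; see \cite[Sec.~IV.2]{Bhatia} for both facts. Thus
\begin{equation}
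\uin{\Lambda(W)}\le\uin{W}\quad\text{for all }W, \label{eq:contract}
\end{equation}
and (i) follows from \eqref{eq:channel}.

For (ii), the matrix $A=(T-I)(T+I)^{-1}$ is Hurwitz and satisfies
\[
A_s=-(T^{\h}+I)^{-1}(I-T^{\h}T)(T+I)^{-1}\preceq0 .
\]
By Remark \ref{rem:rankone}, the same transform of $T_0$ is unitarily similar to the model matrix with $\mu=0$. Apply (i) to $s\mapsto f\big((1+s)/(1-s)\big)$.
\end{IEEEproof}

For the operator norm, part (ii) is the theorem of \cite{PY}. Weyl's majorant theorem \cite[Sec.~II.3]{Bhatia} says that the diagonal matrix of eigenvalues minimizes $\uin{f(A)}$ over the class. Corollary \ref{cor:norms} identifies the opposite extreme. We now return to the performance measure.

\begin{theorem}\label{thm:h2}
Suppose that all roots of $\chi$ have negative real parts. For every $A\in\cA(\chi,\mu)$ and every $Q\succeq0$,
\begin{equation}
\RR(A;Q)\le\sum_{k=1}^n\lambda_k(Q)\,\lambda_k\big(\Sigma(M)\big). \label{eq:generalQ}
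\end{equation}
For each $\chi$, $\mu$ and $Q$, equality holds for some $A\in\cA(\chi,\mu)$, which can be chosen real if $\chi$ and $Q$ are real. For $Q=I$ the bound is
\begin{equation}
\RR(A;I)\le\|g_\mu\|_{\HT}^2,\qquad g_\mu(s)=\frac{\chi(s+2\mu)-\chi(s)}{2\mu\,\chi(s)}, \label{eq:fullstate}
\end{equation}
where $g_0=\chi'/\chi$. Equality in \eqref{eq:fullstate} holds if and only if $A$ is unitarily similar to $M$.
\end{theorem}

\begin{IEEEproof}
\emph{The bound.} Apply \eqref{eq:KS} to $W=e^{Mt}$ and integrate over $t\ge0$. This gives
\begin{equation}
\Sigma(A)\preceq\Lambda\big(\Sigma(M)\big). \label{eq:cov}
\end{equation}
By \eqref{eq:contract}, for every $k$, the sum of the $k$ largest eigenvalues of $\Sigma(A)$ is at most the corresponding sum for $\Sigma(M)$. Von Neumann's trace inequality gives $\Tr(Q\Sigma(A))\le\sum_k\lambda_k(Q)\lambda_k(\Sigma(A))$. Summation by parts now yields \eqref{eq:generalQ}. Equality holds for $A=UMU^{\h}$, where the unitary $U$ maps the ordered eigenvectors of $\Sigma(M)$ to those of $Q$.

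\emph{Real extremal networks.} Let $\chi$ be real. We claim that $M$ is unitarily similar to a real matrix of the form
\begin{equation}
\mu I+\begin{bmatrix}
-d&-k_1&&\\
k_1&0&\ddots&\\
&\ddots&\ddots&-k_{n-1}\\
&&k_{n-1}&0
\end{bmatrix},\qquad d\ge0 . \label{eq:ladder}
\end{equation}
Suppose first that $\re\lambda_k<\mu$ for all $k$. Choose a real controllable pair $(F,v)$, with $v\in\mathbb R^n$ and $\det(sI-F)=\chi(s+\mu)$. Let $G\succ0$ solve $FG+GF^{\T}=-vv^{\T}$. Then $F_1=G^{-1/2}FG^{1/2}$ satisfies $F_1+F_1^{\T}=-v_1v_1^{\T}$, where $v_1=G^{-1/2}v$. By Remark \ref{rem:rankone}, $\mu I+F_1$ is unitarily similar to $M$.

An orthogonal transformation takes $v_1$ to the first coordinate axis. Householder reflections fixing that axis then make the skew-symmetric part tridiagonal, which gives \eqref{eq:ladder}. If $\re\lambda_k=\mu$ for some $k$, apply this to $\mu+\varepsilon$ and use compactness of the unitary group. The claim follows. The covariance of \eqref{eq:ladder} is real, so a real orthogonal matrix aligns it with any real $Q$.

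\emph{The formula for $Q=I$.} Let $\mu\neq0$ and $R=(\ii\omega I-M)^{-1}$. By \eqref{eq:rankone},
\begin{equation}
R+R^{\h}=R^{\h}(bb^{\h}-2\mu I)R=R\,(bb^{\h}-2\mu I)R^{\h}. \label{eq:res}
\end{equation}
Multiplying the first equality by $b^{\h}$ on the left and $b$ on the right gives
\[
2\mu\|Rb\|^2=|1-b^{\h}Rb|^2-1.
\]
As in \eqref{eq:det},
\[
|1-b^{\h}Rb|=\frac{|\det((\ii\omega-2\mu)I+M^{\h})|}{|\chi(\ii\omega)|}=\frac{|\chi(\ii\omega+2\mu)|}{|\chi(\ii\omega)|}=|1+2\mu g_\mu(\ii\omega)| .
\]
Hence $\|Rb\|^2=2\re g_\mu+2\mu|g_\mu|^2$. Taking traces in \eqref{eq:res} gives $2\re\Tr R=\|Rb\|^2-2\mu\|R\|_F^2$. Since $\Tr R=g_0(\ii\omega)$, we obtain
\[
\|R\|_F^2=|g_\mu(\ii\omega)|^2+\frac1\mu\re\big(g_\mu(\ii\omega)-g_0(\ii\omega)\big).
\]
The function $g_\mu-g_0$ is analytic in the closed right half-plane and is $\mathcal O(|s|^{-2})$. Its integral along the imaginary axis is therefore zero. Parseval's identity gives $\Tr\,\Sigma(M)=\|g_\mu\|_{\HT}^2$. The case $\mu=0$ follows by letting $\mu\downarrow0$.

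\emph{The case of equality.} Taking traces in \eqref{eq:KS}, for $W$ and for $W^{\h}$, gives
\[
\|W\|_F^2-\|\Lambda(W)\|_F^2=\|(I-VV^{\h})(I_N\otimes W^{\h})V\|_F^2=\|(I-VV^{\h})(I_N\otimes W)V\|_F^2 .
\]
If equality holds in \eqref{eq:fullstate}, these quantities vanish for $W=e^{Mt}$ and all $t\ge0$. The range of $V$ is then invariant under $I_N\otimes M$ and $I_N\otimes M^{\h}$. Consequently $\Lambda$ maps every word in $M,M^{\h}$ to the same word in $A,A^{\h}$, and the two words have equal traces. By Specht's theorem \cite[Sec.~2.2]{HJ}, equality of all such traces implies unitary similarity. The converse is clear.
\end{IEEEproof}

The matrix added to $\mu I$ in \eqref{eq:ladder} is the normal form of Schwarz \cite{Schwarz}. It describes a lossless ladder terminated by one resistor.

\begin{remark}
The bound \eqref{eq:generalQ} can be computed directly from the eigenvalues. Suppose that they are distinct and that $\re\lambda_k<\mu$ for all $k$. By \eqref{eq:rankone}, the left eigenvectors $u_k$ of $M$ can be normalized so that $u_k^{\h}b=1$, and then $u_k^{\h}u_l=(2\mu-\lambda_k-\bar\lambda_l)^{-1}$. The Lyapunov equation gives $u_k^{\h}\Sigma(M)u_l=-u_k^{\h}u_l/(\lambda_k+\bar\lambda_l)$. So the eigenvalues of $\Sigma(M)$ are the roots $z$ of
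\[
\det\left[\frac{1}{2\mu-\lambda_k-\bar\lambda_l}\left(z+\frac1{\lambda_k+\bar\lambda_l}\right)\right]_{k,l=1}^n=0 .
\]
\end{remark}

\begin{remark}
Theorem \ref{thm:h2} is optimal for the data $(\chi,\mu,Q)$, but further information can give a smaller bound. For example, the upper bound in \cite{SM} uses all eigenvalues of $A_s$ and is exact when $A$ is normal and $Q=I$. It does not apply when $\lambda_{\max}(A_s)\ge0$.
\end{remark}

The next corollary makes two special cases explicit.

\begin{corollary}\label{cor:explicit}
Let $A$ be Hurwitz, with eigenvalues $\lambda_k$, and put $\alpha_k=-\re\lambda_k$.
\begin{enumerate}
\item[(i)] If $A_s\preceq0$, then
\begin{equation}
\sum_{k=1}^n\frac1{2\alpha_k}\le\RR(A;I)\le\sum_{k=1}^n\frac{m_k}{2\alpha_k},\qquad
m_k=\sum_{l=1}^n\frac{4\alpha_k\alpha_l}{|\lambda_k+\bar\lambda_l|^2}\in[1,n]. \label{eq:mult}
\end{equation}
Both bounds are attained for every stable spectrum.
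\item[(ii)] If $A_s\preceq\mu I$ with $\mu\ge0$, and $\alpha_k\ge\alpha>0$ for all $k$, then
\begin{equation}
\RR(A;I)\le\frac1{2\alpha}\sum_{j,k=0}^{n-1}\binom n{j+1}\binom n{k+1}\binom{j+k}{j}\Big(\frac\mu\alpha\Big)^{j+k}. \label{eq:margin}
\end{equation}
This bound is attained for all $n$, $\alpha$ and $\mu\ge0$. For $\mu=0$ it equals $n^2/(2\alpha)$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
The lower bound in (i) is \cite[Theorem 1]{SM}, and normal matrices attain it. The impulse response of $g_0$ is $\sum_ke^{\lambda_kt}$, so
\[
\|g_0\|_{\HT}^2=\sum_{k,l}\frac{-1}{\lambda_k+\bar\lambda_l}=\sum_{k,l}\frac{\alpha_k+\alpha_l}{|\lambda_k+\bar\lambda_l|^2}=\sum_k\frac{m_k}{2\alpha_k}.
\]
Each term of $m_k$ is at most one, and the term $l=k$ equals one.

For (ii), expand $g_\mu(s)=\sum_{J}(2\mu)^{|J|-1}\prod_{k\in J}(s-\lambda_k)^{-1}$ over the nonempty subsets $J$ of $\{1,\dots,n\}$. Since $|e^{\lambda_kt}|\le e^{-\alpha t}$, the impulse response of $g_\mu$ has modulus at most
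\[
e^{-\alpha t}\sum_{k=0}^{n-1}\binom n{k+1}\frac{(2\mu t)^k}{k!},
\]
with equality when every $\lambda_k=-\alpha$. Squaring and integrating gives \eqref{eq:margin}.
\end{IEEEproof}

The number $m_k$ is a weighted count of the modes whose resonances overlap that of $\lambda_k$. For passive networks, \eqref{eq:mult} shows that this overlap is the only possible source of error in the eigenvalue estimate of \cite{SM}.

Because one map $\Lambda$ serves all functions $f$, the subsystems need not be of first order.

\begin{corollary}\label{cor:agents}
Consider $n$ identical subsystems coupled through a matrix $A$,
\[
\dot x=(I_n\otimes F+A\otimes H)x+(I_n\otimes B)\xi,\qquad y=(C\otimes E)x,
\]
where $F,H,B,C,E$ are fixed and $\xi$ has identity covariance. Suppose that $F+\lambda_kH$ is Hurwitz for every root $\lambda_k$ of $\chi$. Then the maximum of the steady-state output variance over $A\in\cA(\chi,\mu)$ is attained at a matrix unitarily similar to $M$.
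\end{corollary}

\begin{IEEEproof}
Triangularizing $A$ shows that every such network is stable. Let $f_{kl,t}(z)$ be the entries of $Ee^{(F+zH)t}B$, which are entire in $z$. The output variance is $\Tr(C^{\h}C\,\widetilde\Sigma(A))$, where
\[
\widetilde\Sigma(A)=\int_0^\infty\sum_{k,l}f_{kl,t}(A)f_{kl,t}(A)^{\h}\,dt .
\]
By \eqref{eq:channel} and \eqref{eq:KS}, $\widetilde\Sigma(A)\preceq\Lambda(\widetilde\Sigma(M))$. The argument following \eqref{eq:cov} now applies unchanged.
\end{IEEEproof}

\section{Cyclic Linear Dynamical Networks}

Let $n\ge3$ and $a_i,c_i>0$. The cyclic network is
\begin{equation}
\dot x_1=-a_1x_1-c_nx_n+\xi_1,\qquad \dot x_i=-a_ix_i+c_{i-1}x_{i-1}+\xi_i,\quad i=2,\dots,n . \label{eq:cyclic}
\end{equation}
Following \cite{SM}, let $\mathfrak a$ and $\mathfrak c$ be the geometric means of the $a_i$ and the $c_i$, and let $\gamma=\mathfrak a/\mathfrak c$. The characteristic polynomial is
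\begin{equation}
\chi(s)=\prod_{i=1}^n(s+a_i)+\mathfrak c^n . \label{eq:chicyc}
\end{equation}
The secant criterion states that $\chi$ is Hurwitz if $\gamma>\cos(\pi/n)$ \cite{Tyson,Arcak}. By Gershgorin's theorem, the state matrix lies in $\cA(\chi,\mu)$ whenever $\mu\ge\max_i\{(c_{i-1}+c_i)/2-a_i\}$, where $c_0=c_n$.

Suppose that the $a_i$ are equal and that $\gamma=\cos(\beta/n)$ with $0\le\beta<\pi$. By \cite[Theorem 2]{SM}, the eigenvalue lower bound is then
\begin{equation}
\underline\rho_n=\sum_{k=1}^n\frac1{2\alpha_k}=\frac{n\tan(\beta/2)}{2\mathfrak c\sin(\beta/n)}, \label{eq:lower}
\end{equation}
and it is attained when the $c_i$ are equal too. Here and below, quotients at $\beta=0$ or $\kappa=0$ are read as limits. We now give the corresponding upper bounds.

\begin{theorem}\label{thm:cyclic}
Let $\chi$ be given by \eqref{eq:chicyc}, and let $0\le\beta<\pi$ and $\mu\ge0$.
\begin{enumerate}
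\item[(i)] Suppose that $\gamma\ge\cos(\beta/n)$, and put $\tau=\sum_{i=1}^n1/a_i$. Then every $A\in\cA(\chi,\mu)$ satisfies
\begin{equation}
\RR(A;I)\le\frac{10\,n\tau}{\pi-\beta}\,e^{4\mu\tau}. \label{eq:cycbound}
\end{equation}
\item[(ii)] Fix $\beta$, $\mathfrak c$ and $\kappa\ge0$. Let $a_1=\dots=a_n=\mathfrak c\cos(\beta/n)$ and $\mu=\kappa\mathfrak c/n$. Then the maximum $\overline\rho_n$ of $\RR(A;I)$ over $\cA(\chi,\mu)$ satisfies
\begin{equation}
\lim_{n\to\infty}\frac{\mathfrak c\,\overline\rho_n}{n^2}=\frac{\tan(\beta/2)}{2\beta}\,\varphi(0)^2+\|\varphi\|_{\HT}^2,\qquad
\varphi(s)=\frac{e^{2\kappa/(s+1)}-1}{2\kappa}. \label{eq:limit}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(i) Let $L(s)=\mathfrak c^n/\prod_i(s+a_i)$ and $S=1/(1+L)$. Then
\begin{equation}
g_\mu(s)=\frac{S(s)}{2\mu}\left[\prod_{i=1}^n\Big(1+\frac{2\mu}{s+a_i}\Big)-1\right], \label{eq:gcyc}
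\end{equation}
read as a limit when $\mu=0$. Define the phase $\vartheta(\omega)=\sum_i\arctan(\omega/a_i)$. It increases from $0$ to $n\pi/2$ on $\omega\ge0$, and $\vartheta'(\omega)=\sum_ia_i/(\omega^2+a_i^2)$. The inequality $|\prod(1+z_i)-1|\le(\sum|z_i|)\,e^{\sum|z_i|}$ and the Cauchy--Schwarz inequality give
\[
|g_\mu(\ii\omega)|^2\le e^{4\mu\tau}|S|^2\Big(\sum_i\frac1{|\ii\omega+a_i|}\Big)^2\le e^{4\mu\tau}|S|^2\,\tau\,\vartheta'(\omega).
\]
By Theorem \ref{thm:h2},
\begin{equation}
\RR(A;I)\le\frac{\tau e^{4\mu\tau}}{\pi}\int_0^{n\pi/2}|S|^2\,d\vartheta . \label{eq:phase}
\end{equation}
Write $L(\ii\omega)=\ell e^{-\ii\vartheta}$, so that
\begin{equation}
|S|^{-2}=(1-\ell)^2\sin^2(\vartheta/2)+(1+\ell)^2\cos^2(\vartheta/2). \label{eq:S}
\end{equation}
Here $\ell=\gamma^{-n}\prod_i\cos(\arctan(\omega/a_i))$. Since $\log\cos$ is concave and $\tan u\ge u$ on $[0,\pi/2)$,
\begin{equation}
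\ell\le\left(\frac{\cos(\vartheta/n)}{\cos(\beta/n)}\right)^n\le\exp\Big(-\frac{\vartheta^2-\beta^2}{2n}\Big)\qquad\text{for }\vartheta\ge\beta. \label{eq:ell}
\end{equation}

Put $\vartheta_m=(\pi+\beta)/2+2\pi m$. By \eqref{eq:S}, the integral of $|S|^2$ over $[0,\vartheta_0]$ is at most $2\tan(\vartheta_0/2)\le8/(\pi-\beta)$. For $\vartheta\ge\vartheta_m$, \eqref{eq:ell} gives $1-\ell\ge\delta_m$, where $\delta_m=1-\exp(-(\vartheta_m^2-\beta^2)/(2n))$. The integral of $(\delta^2\sin^2(\vartheta/2)+\cos^2(\vartheta/2))^{-1}$ over an interval of length $2\pi$ is $2\pi/\delta$. Using $(1-e^{-u})^{-1}\le1+1/u$, we obtain
\begin{equation}
\int_{[\vartheta_m,\vartheta_{m+1}]\cap[0,n\pi/2)}|S|^2\,d\vartheta\le2\pi\Big(1+\frac{2n}{\vartheta_m^2-\beta^2}\Big). \label{eq:period}
\end{equation}
At most $n/2$ of these intervals are nonempty. Moreover, $\vartheta_0^2-\beta^2\ge\pi(\pi-\beta)/4$, and $\vartheta_m^2-\beta^2\ge(2\pi m)^2$ for $m\ge1$. Therefore
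\begin{equation}
\int_0^{n\pi/2}|S|^2\,d\vartheta\le\frac{8+16n}{\pi-\beta}+\frac{7\pi n}{6}\le\frac{10\pi n}{\pi-\beta}. \label{eq:total}
\end{equation}
Together with \eqref{eq:phase}, this proves (i).

(ii) Rescale time so that $\mathfrak c=1$, and write $a=\cos(\beta/n)$. By \eqref{eq:gcyc}, $g_\mu=n\varphi_nS$, where
\[
\varphi_n(s)=\frac1{2\kappa}\left[\Big(1+\frac{2\kappa}{n(s+a)}\Big)^n-1\right].
\]
For the network with identical subsystems, the entries of the resolvent have moduli $|S|\,|s+a|^{-k}$, $k=1,\dots,n$, each occurring $n$ times. This network attains \eqref{eq:lower}. With $w_n(\omega)=\frac1n\sum_{k=1}^n(a^2+\omega^2)^{-k}$, it follows that
\begin{equation}
\frac{\overline\rho_n-\varphi(0)^2\underline\rho_n}{n^2}=\frac1{2\pi}\int_{\mathbb R}\Delta_n(\omega)\,|S(\ii\omega)|^2d\omega,\qquad
\Delta_n=|\varphi_n(\ii\omega)|^2-\varphi(0)^2w_n . \label{eq:diff}
\end{equation}
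Since $a^n\to1$, we have $|\Delta_n(\omega)|=\mathcal O(1/(1+\omega^2))$ uniformly in $n$. Also, $\varphi_n\to\varphi$ uniformly on the imaginary axis. For large $n$ and $|\omega|\le n^{-1/3}$, we have $d\omega/d\vartheta\le2/n$ and $|\vartheta|\le2n^{2/3}$. Fix an integer $J\ge1$ and split the integral into three regions.

On $|\vartheta|\le\vartheta_J$ we have $\omega=\mathcal O(1/n)$, so $w_n\to1$ and $\Delta_n\to0$ uniformly. The integral of $|S|^2d\omega$ over this region is bounded, by \eqref{eq:total}. Its contribution therefore tends to zero.

On the region where $|\vartheta|>\vartheta_J$ and $|\omega|\le n^{-1/3}$, \eqref{eq:period} bounds the contribution by a constant times
\[
\frac1n\sum_{J\le m\le n^{2/3}}\Big(1+\frac n{m^2}\Big)=\mathcal O\big(n^{-1/3}+J^{-1}\big).
\]

On $|\omega|>n^{-1/3}$ we have $\ell\le(a^2+n^{-2/3})^{-n/2}\to0$, so $S\to1$ uniformly. For each $\omega\ne0$, $w_n(\omega)\to0$. By dominated convergence, this contribution tends to $\|\varphi\|_{\HT}^2$.

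Letting $n\to\infty$ and then $J\to\infty$ shows that \eqref{eq:diff} tends to $\|\varphi\|_{\HT}^2$. By \eqref{eq:lower}, $\underline\rho_n/n^2\to\tan(\beta/2)/(2\beta)$, and \eqref{eq:limit} follows.
\end{IEEEproof}

Part (i) does not require equal rates or a Hurwitz symmetric part. If the $a_i$ are equal, $\gamma=\cos(\beta/n)$ and $\mu\tau\le1$, it matches \eqref{eq:lower} up to an absolute constant, for all $n$ and $\beta$.

For $\kappa=0$, part (ii) says that every passive network with these eigenvalues, whatever its topology, satisfies
\[
\frac{\tan(\beta/2)}{2\beta}+o(1)\le\frac{\mathfrak c\,\RR(A;I)}{n^2}\le\frac{\tan(\beta/2)}{2\beta}+\frac12+o(1),
\]
and both ends are attained. The right side of \eqref{eq:limit} tends to infinity with $\kappa$, and the class $\cA(\chi,\mu)$ grows with $\mu$. Hence, for the spectra in (ii) and any sequence $\mu_n\ge0$, the variance is $\mathcal O(n^2)$ throughout $\cA(\chi,\mu_n)$ if and only if $\mu_n=\mathcal O(1/n)$. This threshold is larger, by a factor of order $n$, than the distance of the eigenvalues from the imaginary axis.

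\section{An Example}

Let $n=3$, $a_1=a_2=a_3=1$ and $c_1c_2c_3=1$, so that $\chi(s)=(s+1)^3+1$. For this denominator, the standard formula for third-order $\HT$ integrals reads
\begin{equation}
\left\|\frac{p_2s^2+p_1s+p_0}{\chi(s)}\right\|_{\HT}^2=\frac{6p_2^2+2(p_1^2-2p_0p_2)+3p_0^2}{28} \label{eq:third}
\end{equation}
for real $p_0,p_1,p_2$. The numerator of $g_\mu$ is $3(s+1)^2+6\mu(s+1)+4\mu^2$. Thus every $A\in\cA(\chi,\mu)$ satisfies
\[
\frac94\le\RR(A;I)\le\frac{117+180\mu+204\mu^2+144\mu^3+48\mu^4}{28}.
\]
At the smallest admissible value $\mu=-1/2$, the two bounds coincide. At $\mu=0$, the worst network is \eqref{eq:ladder} with $d=3$, $k_1^2=7/3$ and $k_2^2=2/3$. Applying \eqref{eq:third} to the nine entries of its resolvent gives $117/28$, as predicted.

For the cyclic network itself, \eqref{eq:third} gives $\RR(A;I)=\big(39+5\sum_ic_i^2+3\sum_ic_i^{-2}\big)/28$. With $(c_1,c_2,c_3)=(2,2,1/4)$, this is about $4.60$. Here $\lambda_{\max}(A_s)\approx0.353$ is positive, so the upper bound of \cite{SM} does not apply. Theorem \ref{thm:h2} gives about $7.61$.

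\section{Conclusion}

Among all matrices with given eigenvalues and a given bound on the numerical abscissa, the triangular model maximizes every unitarily invariant norm of every analytic function. For stable networks with disturbances of identity covariance, this determines the worst-case variance for every output matrix. For cyclic networks, it supplies the upper counterpart of the quadratic lower bound in \cite{SM}, and it shows how much non-normality that scaling law tolerates. We have not determined the worst case when the disturbance covariance and the output matrix are both arbitrary, or when the topology is prescribed.

\begin{thebibliography}{99}

\bibitem{Bamieh} B. Bamieh, M. R. Jovanovi\'c, P. Mitra, and S. Patterson, ``Coherence in large-scale networks: Dimension-dependent limitations of local feedback,'' \emph{IEEE Trans. Autom. Control}, vol. 57, 2012.

\bibitem{SM14} M. Siami and N. Motee, ``Fundamental limits and tradeoffs on disturbance propagation in large-scale dynamical networks,'' arXiv:1403.1494, 2014.

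\bibitem{Tyson} J. J. Tyson and H. G. Othmer, ``The dynamics of feedback control circuits in biochemical pathways,'' \emph{Prog. Theor. Biol.}, vol. 5, 1978.

\bibitem{Arcak} M. Arcak and E. D. Sontag, ``Diagonal stability of a class of cyclic systems and its connection with the secant criterion,'' \emph{Automatica}, vol. 42, 2006.

\bibitem{SM} M. Siami and N. Motee, ``Scaling laws for disturbance propagation in cyclic dynamical networks,'' arXiv:1502.00926, 2015.

\bibitem{Komaroff} N. Komaroff, ``Upper summation and product bounds for solution eigenvalues of the Lyapunov matrix equation,'' \emph{IEEE Trans. Autom. Control}, vol. 37, 1992.

\bibitem{Kwon} W. H. Kwon, Y. S. Moon, and S. C. Ahn, ``Bounds in algebraic Riccati and Lyapunov equations: A survey and some new results,'' \emph{Int. J. Control}, vol. 64, 1996.

\bibitem{Fang} Y. Fang, K. A. Loparo, and X. Feng, ``New estimates for solutions of Lyapunov equations,'' \emph{IEEE Trans. Autom. Control}, vol. 42, 1997.

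\bibitem{Ptak} V. Pt\'ak, ``Spectral radius, norms of iterates, and the critical exponent,'' \emph{Linear Algebra Appl.}, vol. 1, 1968.

\bibitem{Nagy} B. Sz.-Nagy, ``Sur la norme des fonctions de certains op\'erateurs,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol. 20, 1969.

\bibitem{PY} V. Pt\'ak and N. J. Young, ``Functions of operators and the spectral radius,'' \emph{Linear Algebra Appl.}, vol. 29, 1980.

\bibitem{DS} E. B. Davies and B. Simon, ``Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle,'' \emph{J. Approx. Theory}, vol. 141, 2006.

\bibitem{Szehr} O. Szehr, ``Eigenvalue estimates for the resolvent of a non-normal matrix,'' \emph{J. Spectr. Theory}, vol. 4, 2014.

\bibitem{Livsic} M. S. Liv\v{s}ic, ``On the spectral decomposition of linear non-selfadjoint operators,'' \emph{Mat. Sbornik}, vol. 34, 1954.

\bibitem{AM} J. Agler and J. E. McCarthy, \emph{Pick Interpolation and Hilbert Function Spaces}. American Mathematical Society, 2002.

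\bibitem{Bhatia} R. Bhatia, \emph{Matrix Analysis}. Springer, 1997.

\bibitem{HJ} R. A. Horn and C. R. Johnson, \emph{Matrix Analysis}. Cambridge University Press, 1990.

\bibitem{Schwarz} H. R. Schwarz, ``Ein Verfahren zur Stabilit\"atsfrage bei Matrizen-Eigenwertproblemen,'' \emph{Z. Angew. Math. Phys.}, vol. 7, 1956.

\end{thebibliography}

\end{document}
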